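\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{Definition}{Definition}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ball}{\mathbb{B}}

\title{\LARGE \bf Uncertainty Dependent Constraints Cost One Dimension:\\
Optimal Safe Learning of Regions of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
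We determine how many noisy measurements of an unknown drift are needed to learn the largest region from which a control-affine system can be safely stabilized, when only safe states may be measured. Let the state have dimension $n\geq2$, let the drift have smoothness $s\geq2$, and let $\epsilon$ be the accuracy. Under regularity conditions on the region, and up to logarithmic factors, the answer is $\epsilon^{-2-(n-2)/s}$ if the safety constraint is known and $\epsilon^{-2-(n-1)/s}$ if it depends on the drift. Estimating the drift itself takes $\epsilon^{-2-n/s}$ measurements. In particular, the safe region of a planar system with known constraints can be learned at the parametric rate. The faster rate comes from confidence sets for integrals of the drift along evasive maneuvers. We prove that no certificate built on pointwise confidence sets for the drift and its derivatives can attain it. Our lower bounds hold at each nondegenerate plant, and not only in the worst case.
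\end{abstract}

\section{INTRODUCTION}

A controller that learns the dynamics of a safety-critical system can collect data only where it already knows how to recover. It therefore starts from a small certified set and enlarges it as the model improves. The natural end point is the safe region of attraction (ROA), which consists of all states from which the true system can be steered to the origin without violating its constraints. This paper asks how much data it takes to get there, and how the answer changes when the constraints involve the unknown dynamics.

The standard approach surrounds the unknown drift $d$ with a confidence interval at every state, usually by Gaussian process (GP) regression. It then certifies a set against the worst drift within these intervals. This is done with Lyapunov functions in \cite{berkenkamp}, which builds on the safe exploration scheme of \cite{sui}, with reachability analysis in \cite{akametalu}, and with control barrier functions in \cite{cheng}.

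Chekan and Langbort \cite{chekan} considered constraints of the form $h(x)+\cF(d(x))\geq0$. The barrier condition then contains $\partial d/\partial x$ and $d\,\partial d/\partial x$. For scalar systems, they give confidence intervals for these terms and an exploration rule meant to enlarge the certified set. They give no convergence rate. Their work leaves open whether such constraints make learning harder or only complicate the certificate.

Finite-sample guarantees for safe exploration have since been obtained for unknown constraints \cite{sagempc} and for unknown dynamics \cite{sagedynx}. They rest on making the confidence width small throughout the explored region. For a drift of smoothness $s$ in dimension $n$, uniform accuracy $\epsilon$ on an open set costs at least order $\epsilon^{-2-n/s}$ measurements.

Two ideas from statistics suggest that this is wasteful, and we use both. First, active learning of a level set concentrates samples near its boundary, which replaces $n$ by $n-1$ \cite{castro,locatelli}. Second, errors in a vector field average out along an integral curve \cite{koltchinskii}, and a pilot estimate can direct new samples to that curve \cite{chang}. These last two works estimate a given curve of an uncontrolled field, with no safety restriction on sampling.

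We prove that, up to logarithmic factors, the optimal number of measurements for certifying all of the safe ROA except a layer of width $\epsilon$ is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Known constraint & $\epsilon^{-2-(n-2)/s}$\\
Uncertainty dependent constraint & $\epsilon^{-2-(n-1)/s}$\\
Known constraint, pointwise intervals & $\epsilon^{-2-(n-1)/s}$\\
\hline
\end{tabular}
\end{center}
The first line is our main result. The second has the familiar level-set exponent. Together they show that an uncertainty dependent constraint costs exactly one dimension. The cause is that the state responds to integrals of $d$, whereas such a constraint responds to its values. Derivatives are not the cause: our learners use no confidence set for them, and the relative degree does not enter the exponents. The third line shows that the standard approach pays the same price even when the constraint is known.

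The main obstacle to the first line is that the learner chooses its maneuvers. Noise averages out along a fixed path, but an optimizer can pick a path along which the noise looks favorable. We use the fact that a maneuver which barely avoids failure typically consists of a few arcs, each nearly determined by its endpoints. A coarse model then yields a library of polynomially many curves that shadow all such arcs. One further batch of data is accurate along all of these curves at once.

Section \ref{sec:prelim} states the assumptions and the problem. Section \ref{sec:conf} develops certificates from confidence sets along paths. Section \ref{sec:upper} gives the two learners, and Section \ref{sec:lower} the lower bounds and an example. Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{PRELIMINARIES}\label{sec:prelim}

We study the system
\begin{equation}
\dot x=F_d(x,u):=f(x)+g(x)u+d(x),
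\end{equation}
with $x\in\mathbb R^n$, $n\geq2$, and measurable inputs with values in a compact set $\cU\subset\mathbb R^m$. The safety set is
\begin{equation}
\mathcal K_d=\{x\;|\;H_d(x):=h(x)+\cF(d(x))>0\}.
\end{equation}
Only $d$ is unknown. The maps $f$ and $g$ are bounded and have bounded Lipschitz derivatives, and $h$ and $\cF$ are Lipschitz. We say that the constraint is \emph{known} if $\cF=0$.

Fix $s\geq2$. The H\"older norm $\|d\|_s$ is the least bound on all derivatives of order at most $\lceil s\rceil-1$ and on the $(s+1-\lceil s\rceil)$-H\"older constants of those of highest order. We write $\ball(x,r)$ for a closed ball. Pieces of curves are reparametrized to start at time zero.

\begin{assumption}\label{a:class}
An open set $\cC\ni0$ and a local controller are given. The drift belongs to the class $\cD$ of all $d$ with $\|d\|_s\leq B$ for which $\cC\subset\mathcal K_d$ and the local controller keeps $\cC$ invariant and steers it to the origin. All sets $\mathcal K_d$, $d\in\cD$, lie in a known closed ball $\mathcal X$.
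\end{assumption}

This assumption is in force throughout. Typically $\cC$ is a small sublevel set of a control Lyapunov function. Let $L\geq1$ bound $|F_d|$ and the Lipschitz constants of $d$, $F_d(\cdot,u)$, $H_d$ and $\cF$, for all $d\in\cD$.

\subsection{Safe Region of Attraction and Escape Arcs}

\begin{Definition}(Safe ROA):
A trajectory is \emph{safe} if it stays in $\mathcal K_d$. The set $\cR=\cR_d$ consists of all states from which a safe trajectory reaches $\cC$. The \emph{depth} $\dep(x)$ is the distance from $x$ to $\mathbb R^n\setminus\cR$, and $\cR^r=\{x\;|\;\dep(x)\geq r\}$.
\end{Definition}

The set $\cR$ is open. It contains every set on which some controller achieves both safety and convergence to the origin. The next two assumptions involve constants $\Lambda\geq3$ and $T\geq1$. They are used to show that the learned set is large. Safety never depends on them.

\begin{assumption}\label{a:reg}
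(i) For $0<b\leq1$, the boundary $\partial\cR$ can be covered by $\Lambda b^{1-n}$ balls of radius $b$, and each of its points is within distance $b$ of $\cR^{b/\Lambda}$.

(ii) From each $x\in\cR$ starts a trajectory $\gamma_x$ of duration at most $T$, called its \emph{escape arc}, along which
\[
H_d\geq\dep(x)/\Lambda\quad\text{and}\quad\dep\leq2\dep(x).
\]
It ends either at depth $2\dep(x)$ or at a point $y$ with $\ball(y,1/\Lambda)\subset\cC$.
\end{assumption}

Part (i) holds for bounded Lipschitz domains. Part (ii) says that a state can double its depth, or get well inside $\cC$, with a proportional safety margin. Its upper bound on the depth is no restriction, since the arc can be stopped when the depth first doubles. Escape arcs lie in $\cR$.

\begin{Definition}(Rigid arc):
A trajectory $\gamma$ on $[0,\theta]$ is \emph{$(\eta,\rho)$-rigid} if $\|\gamma'-\gamma\|_\infty\leq\rho$ for every trajectory $\gamma'$ on $[0,\theta]$ that stays within $\eta$ of $\partial\cR$ and satisfies $|\gamma'-\gamma|\leq\eta$ at times $0$ and $\theta$.
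\end{Definition}

Let $v(z)=\min\{1,\min_{u\in\cU}|F_d(z,u)|\}$ be the least possible speed at $z$, capped at one. Put $\alpha=3/(2s-1)\leq1$.

\begin{assumption}\label{a:rigid}
(i) For $0<b\leq\lambda\leq1$, the set $\{z\in\partial\cR\;|\;v(z)\leq\lambda\}$ can be covered by $\Lambda\lambda b^{1-n}$ balls of radius $b$. Each escape arc spends time at most $\Lambda b/(b+v(z))$ in any ball $\ball(z,b)$.

(ii) If $0<\dep(x)\leq\eta\leq1/\Lambda$, then $\gamma_x$ is a concatenation of at most $\Lambda\ln(1/\eta)$ arcs that are $(\eta,\Lambda\eta^\alpha)$-rigid.
\end{assumption}

Part (i) limits lingering, but allows the boundary to contain equilibria at which the speed vanishes linearly. Part (ii) holds for the usual kinds of evasive maneuver.

\begin{proposition}\label{p:rigid}
Assumption \ref{a:rigid}(ii) holds for some $\Lambda$ in each of the following cases, where all bounds are uniform over the escape arcs.

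(a) $\cU$ is a polytope or a single point, $g$ has full column rank on $\mathcal X$, and the arcs starting at depth at most $\eta$ have vertex-valued inputs with $O(\ln(1/\eta))$ switchings.

(b) $s\geq7/2$, $\cU$ is the unit ball, and the arcs are Pontryagin extremals: $u=g^\top p/|g^\top p|$, where $\dot p=-(\partial_xF_d)^\top p$ and $|p|\leq1$. Moreover $|g^\top p|\geq c\operatorname{dist}(t,Z)$ for some $c>0$ and a nonempty set $Z$ of boundedly many times.
\end{proposition}

\subsection{Learning from Measurements at Safe States}

We use the measurement model of \cite{berkenkamp,chekan}. A learner sequentially picks states $x^{(i)}$ and observes
\[
y^{(i)}=d(x^{(i)})+\omega^{(i)},\qquad\omega^{(i)}\sim\mathcal N(0,\sigma^2I)\ \text{independent}.
\]
These are its only data. After a finite number $N$ of measurements, it returns a set $\cS$ and a controller.

\begin{Definition}(Safety and completeness):
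A learner is \emph{$\delta$-safe} if, for every $d\in\cD$, the following holds with probability at least $1-\delta$: all $x^{(i)}$ lie in $\cR_d$, and the controller steers every state of $\cS$ safely to $\cC$. It is \emph{$(\epsilon,\delta)$-complete at $d$} if, under $d$, we have $\cR^\epsilon\subset\cS$ with probability at least $1-\delta$.
\end{Definition}

\begin{problem}
Find the least number of measurements with which a $\delta$-safe learner can be $(\epsilon,\delta)$-complete at $d$.
\end{problem}

Under Assumption \ref{a:reg}, a complete learner misses only $O(\epsilon)$ of the volume of $\cR$. We take $\delta\leq1/10$ and write $\ell=\ln(1/(\epsilon\delta))$. The letters $c,C$ denote positive constants that do not depend on $\epsilon$ or $\delta$. In Sections \ref{sec:conf} and \ref{sec:upper}, these constants and the meaning of ``small $\epsilon$'' depend only on the known data and on $\Lambda,T$.

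\section{Confidence Sets Along Paths}\label{sec:conf}

\subsection{From path integrals to certificates}

A \emph{model} $(\hat d,\Gamma,w)$ consists of an estimate $\hat d$, a family $\Gamma$ of continuous curves of duration at most $T$, and a tolerance $w>0$. It is \emph{valid} if, for all $\zeta\in\Gamma$ and all $t$,
\begin{equation}\label{eq:valid}
\Big|\int_0^t(\hat d-d)(\zeta)\Big|\leq w,\qquad|H_{\hat d}-H_d|(\zeta(t))\leq w.
\end{equation}
For a known constraint the second condition is void. This is the whole difference between the two settings. In either setting, if
\begin{equation}\label{eq:pointwise}
|\hat d-d|\leq w/(LT)\quad\text{on a set }\Omega,
\end{equation}
then the model in which $\Gamma$ consists of all curves in $\Omega$ is valid.

A \emph{plan} is a curve $\zeta\in\Gamma$, say on $[0,\tau]$, with an input $u$ such that
\[
\Big|\zeta(t)-\zeta(0)-\int_0^tF_{\hat d}(\zeta,u)\Big|\leq w\quad\text{for all }t.
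\]
Put $E=3e^{LT}$. Given an open set $\cS$, one \emph{round} adds to it the open ball of radius $w$ about $\zeta(0)$, for every plan with
\begin{equation}\label{eq:rule}
\inf_tH_{\hat d}(\zeta(t))>2LEw,\qquad\ball(\zeta(\tau),Ew)\subset\cS.
\end{equation}
To \emph{expand} $\cS$ is to take the union over an infinite sequence of rounds. The result is open. Since closed balls are compact, a further round adds nothing.

The associated controller applies the input of a plan that added the current state in the earliest round. It repeats this until the state is in $\cC$.

\begin{lemma}\label{l:sound}
(a) For a valid model, every true trajectory in $\Gamma$ is a plan. Conversely, if $(\zeta,u)$ is a plan, the true trajectory with input $u$ from any point of $\ball(\zeta(0),w)$ stays within $Ew$ of $\zeta$.

(b) If $\cS$ results from $\cC$ by finitely many expansions with valid models, then the controller steers $\cS$ safely to $\cC$. In particular $\cS\subset\cR$.
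\end{lemma}

\begin{lemma}\label{l:complete}
Let Assumption \ref{a:reg} hold, let $c_0=1/(4\Lambda LE)$ and let $0<r\leq1$. Suppose that $\cS\supset\cC$ has just been expanded with a valid model of tolerance $c_0r$, and that $\cR^r\not\subset\cS$. Then there is $x\in\cR^r\setminus\cS$ such that $\gamma_x$ ends in $\cS$ and no final segment of $\gamma_x$ that starts outside $\cS$ belongs to $\Gamma$. In particular $\gamma_x\notin\Gamma$.
\end{lemma}

\subsection{Estimating the drift in a boundary layer}\label{sec:layer}

We need an estimate on both sides of $\partial\cS$ from measurements inside $\cS$. Fix a bandwidth $b\leq1$. For $z\in(b/\sqrt n)\mathbb Z^n$, let $\varphi_z$ be the multilinear hat function at $z$. These functions are nonnegative and sum to one. Each is $C/b$-Lipschitz and supported in $\ball(z,b)$.

Call $z$ \emph{active} if it is within $3b$ of $\partial\cS$, and $\cS$ contains a ball of radius $b/(2\Lambda)$ centered within $3b$ of $z$. Let $\cZ$ be the set of active nodes and let
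\[
\Omega=\Big\{x\;\Big|\;\sum_{z\in\cZ}\varphi_z(x)=1\Big\}.
\]
Fix points in the unit ball that are unisolvent for polynomials of degree at most $\lceil s\rceil-1$. For each $z\in\cZ$, scale them into the ball just found. This gives points $x_{z,i}\in\cS$ with Lagrange polynomials $P_{z,i}$. Measure $M_z$ times at each point, with average $d(x_{z,i})+\bar\omega_{z,i}$. The estimate and its noise part are
\begin{align*}
\hat d&=\sum_{z\in\cZ}\sum_i\varphi_zP_{z,i}\,\big(d(x_{z,i})+\bar\omega_{z,i}\big),\\
\xi&=\sum_{z\in\cZ}\sum_i\varphi_zP_{z,i}\,\bar\omega_{z,i}.
\end{align*}

By scaling, $|P_{z,i}|+b|\nabla P_{z,i}|\leq C$ on $\ball(z,b)$. Hence
\begin{equation}\label{eq:noise}
\|\xi\|_\infty+b\Lip(\xi)\leq C\max_{z,i}|\bar\omega_{z,i}|.
\end{equation}
Interpolation reproduces the Taylor polynomial of $d$ at $z$, so $|\hat d-d-\xi|\leq Cb^s$ on $\Omega$. We can therefore fix $c_1\in(0,1]$ such that, whenever $b=c_1r^{1/s}$ with $r\leq1$,
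\begin{equation}\label{eq:bias}
|\hat d-d-\xi|\leq c_0r/(2LT)\quad\text{on }\Omega.
\end{equation}

\begin{lemma}\label{l:geom}
Let Assumption \ref{a:reg} hold, and let $\cS$ be open with $\cR^r\subset\cS\subset\cR$ and $r\leq b/(2\Lambda)$.

(a) Every point of $\partial\cS$ is within $r$ of $\partial\cR$, and every point of $\partial\cR$ is within $\Lambda r$ of $\partial\cS$.

(b) $\Omega$ contains every point within $b$ of $\partial\cR$.

(c) Active nodes are within $4b$ of $\partial\cR$, and $|\cZ|\leq Cb^{1-n}$.
\end{lemma}

\section{Safe Learning at the Optimal Rates}\label{sec:upper}

Each learner below halts and returns its current set if it would otherwise exceed the stated number of measurements.

\subsection{Uncertainty dependent constraints}

Fix $r_0\leq1/4$ with $4\Lambda r_0\leq c_1r_0^{1/s}$. With $C$ large, set
\[
r_j=2^{-j}r_0,\quad b_j=c_1r_j^{1/s},\quad m_j=\Big\lceil\frac{C}{r_j^{2}}\ln\frac1{r_j\delta}\Big\rceil.
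\]
The learner starts from $\cS=\cC$. Stage $j$ uses the tolerance $w_j=c_0r_j$.

\emph{Stage $0$.} Cover $\mathcal X$ by a fixed finite family of closed cubes of diameter at most $w_0/(2L^2T)$. While $\cS$ meets a cube that has not been sampled, do the following. Measure $m_0$ times at one point of the intersection. Set $\hat d$ equal to the average on the part of the cube where it is not yet defined. Expand $\cS$, using all curves in the union of the sampled cubes.

\emph{Stage $j\geq1$.} Form the estimate of Section \ref{sec:layer} with $b=b_j$ and $M_z=m_j$. Expand $\cS$, using all curves in $\Omega$.

\begin{theorem}\label{t:dep}
Let $\cF$ be any Lipschitz function and let $\epsilon$ be small. The learner that stops after the first stage with $r_j\leq\epsilon$ is $\delta$-safe and uses
\[
N\leq C\,\epsilon^{-2-(n-1)/s}\,\ell
\]
measurements. It is $(\epsilon,\delta)$-complete at every $d$ that satisfies Assumption \ref{a:reg}.
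\end{theorem}

\subsection{Known constraints}

Now let $\cF=0$ and set
\begin{gather*}
w=c_0\epsilon,\qquad b=c_1\epsilon^{1/s},\qquad\eta=\epsilon/\sqrt b,\\
\rho=2\Lambda\eta^\alpha,\qquad k=\Lambda\ln(1/\eta).
\end{gather*}
The choice of $\alpha$ gives $\rho\leq Cb^{3/2}$. A path crosses about $1/b$ cells of the grid, so independent pointwise errors of size $\eta\gg\epsilon$ can average to $\epsilon$ along it. The learner has three steps.

\emph{Pilot.} Run the stages above until the first one with $r_j\leq\eta/(\Lambda+L+4)$. Call its model the pilot. Denote its estimate by $\tilde d$, its values of $r_j,b_j$ by $r,\tilde b$, and the resulting set by $\tilde\cS$. For small $\epsilon$ we have $\eta\leq1/\Lambda$ and
\begin{equation}\label{eq:scales}
c\eta\leq r\leq b/(2\Lambda),\qquad4b\leq\tilde b.
\end{equation}
Let $\cZ$ and $\Omega$ correspond to $\tilde\cS$ and the bandwidth $b$. Define $\tilde v$ like $v$, with $\tilde d$ in place of $d$, and put
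\[
t_z=\frac{2\Lambda b}{b+\tilde v(z)}\geq b\qquad(z\in\cZ).
\]

\emph{Library.} A \emph{candidate} is a plan of the pilot whose curve $\zeta$ stays within $(\Lambda+2)r$ of $\partial\tilde\cS$ and satisfies $\int\varphi_z(\zeta)\leq t_z$ for all $z\in\cZ$. Partition the bounded range of the triple (initial point, final point, duration) into at most $Cr^{-2n-1}$ cells of diameter at most $r$. The library $\mathcal L$ keeps one candidate from each cell that has any.

A curve $\zeta$ of duration $\theta$ \emph{follows} a library curve $\chi$ of duration $\theta'$ if $\theta\leq\theta'+r$ and $|\zeta-\chi|\leq\rho$ on $[0,\min(\theta,\theta')]$. Let $\Gamma$ consist of the curves in $\Omega$, of duration at most $T$, that can be cut into at most $k$ pieces, each following a library curve. The inputs of plans in $\Gamma$ are not restricted.

\emph{Final batch.} With fresh measurements, form the estimate $\hat d$ of Section \ref{sec:layer} using
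\begin{equation}\label{eq:alloc}
M_z=\lceil Ak^2\ell\,t_z/\epsilon^2\rceil,
\end{equation}
where $A$ is a large constant. Expand $\tilde\cS$ with the model $(\hat d,\Gamma,w)$ and return the result.

The next two lemmas show that $\Gamma$ is small enough for the noise to average out, and large enough to contain the maneuvers that matter.

\begin{lemma}\label{l:average}
Let $d\in\cD$, and condition on pilot data with $\tilde\cS\subset\mathcal X$. If $A$ is large enough, then $(\hat d,\Gamma,w)$ is valid with probability at least $1-\delta/2$.
\end{lemma}

\begin{lemma}\label{l:library}
Let Assumptions \ref{a:reg} and \ref{a:rigid} hold, and suppose that all models up to and including the pilot satisfy (\ref{eq:pointwise}). Then $\gamma_x\in\Gamma$ for every $x\in\cR\setminus\tilde\cS$, and
\[
\sum_{z\in\cZ}t_z\leq Cb^{2-n}\ln(1/\epsilon).
\]
\end{lemma}

\begin{theorem}\label{t:known}
Let $\cF=0$ and let $\epsilon$ be small. The learner above is $\delta$-safe and uses
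\[
N\leq C\,\epsilon^{-2-(n-2)/s}\,\ell\,\ln^3(1/\epsilon)
\]
measurements. It is $(\epsilon,\delta)$-complete at every $d$ that satisfies Assumptions \ref{a:reg} and \ref{a:rigid}.
\end{theorem}

Both assumptions remain true when $\Lambda$ and $T$ are increased. A learner that does not know these constants can let them grow so slowly, as $\epsilon\to0$, that the bounds increase by at most a factor $\ln(1/\epsilon)$. It is then complete at each such $d$ for all sufficiently small $\epsilon$.

\section{Lower Bounds at Each Plant}\label{sec:lower}

We distinguish two kinds of boundary point. At the first, the uncertain constraint is active. At the second, the constraint is slack and only an extreme input keeps the state from leaving the closure of $\cR$. The latter points form a barrier in the sense of Isaacs \cite{isaacs}.

\begin{Definition}(Contact and barrier points):
Let $z_0\in\partial\cR$ lie outside the closure of $\cC$. Suppose that $\cR$ coincides with $\{\beta>0\}$ in an open ball $O$ about $z_0$, where $\nabla\beta$ is Lipschitz and nonzero.

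The point $z_0$ is a \emph{contact point} if $H_d=0$ on $\partial\cR\cap O$ and $\cF$ is $C^1$ near $d(z_0)$ with nonzero gradient.

It is a \emph{barrier point} if $H_d(z_0)>0$ and there are $\mu>0$ and a Lipschitz map $u^*:O\to\cU$ such that $F_d(z_0,u^*(z_0))\neq0$ and
\begin{equation}\label{eq:growth}
\nabla\beta(x)^\top g(x)\big(u^*(x)-u\big)\geq\mu|u^*(x)-u|^2
\end{equation}
for all $x\in O$ and $u\in\cU$.
\end{Definition}

If $\cU$ is an interval or a ball, (\ref{eq:growth}) follows locally from the usual condition $\nabla\beta^\top g\neq0$. If $\cU$ is a single point, it is trivial.

\begin{Definition}(Pointwise learner):
Suppose that a learner also returns a set $I(x)$ for every $x$. Say that $d'$ is \emph{covered} if, for every $x$, the list consisting of $d'(x)$ and its derivatives of order less than $s$ lies in $I(x)$. The learner is \emph{pointwise} if

(i) under each $d'\in\cD$, the drift $d'$ is covered with probability at least $1-\delta$, and

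(ii) $\cS\subset\cR_{d'}$ for every covered $d'\in\cD$.
\end{Definition}

This describes any method that certifies a set against all smooth drifts within confidence intervals for $d$, its derivatives, or products of these. The sampling rule and the form of the certificate are arbitrary. The learner of Theorem \ref{t:dep} is pointwise, with $I(x)$ defined by the inequalities (\ref{eq:pointwise}) of all its stages.

\begin{theorem}\label{t:lower}
Let $d\in\cD$ with $\|d\|_s<B$. There are $c,\epsilon_0>0$ such that the following holds for all $\epsilon\leq\epsilon_0$ and every $\delta$-safe learner that is $(\epsilon,\delta)$-complete at $d$.

(a) If $\partial\cR_d$ has a contact point, then
\[
\mathbb E_dN\geq c\,\epsilon^{-2-(n-1)/s}\ln(1/\delta).
\]

(b) If $\partial\cR_d$ has a barrier point, then
\[
\mathbb E_dN\geq c\,\epsilon^{-2-(n-2)/s}\ln(1/\delta).
\]

(c) If $\partial\cR_d$ has a barrier point and the learner is pointwise, then, even when $\cF=0$,
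\[
\mathbb E_dN\geq c\,\epsilon^{-2-(n-1)/s}.
\]
\end{theorem}

Both separations persist in the kernel setting of the GP literature. The reproducing kernel Hilbert space (RKHS) of the Mat\'ern kernel with noninteger smoothness $s$ is the Sobolev space of order $s+n/2$. It embeds in our H\"older space, so Theorems \ref{t:dep} and \ref{t:known} apply. The proofs of (a) and (c) use safety and coverage only at $d$ and at $d$ plus a single bump, and the Sobolev norm of that bump can be made as small as desired. So (a) and (c) still hold when safety and condition (i) are required only on an RKHS ball with $d$ in its interior.

The following example realizes all three rates in every dimension. It describes a vehicle between two walls under an unknown force $a$. With $x'=(x_3,\dots,x_n)$, which is absent if $n=2$, let
\begin{equation}\label{eq:example}
\begin{gathered}
\dot x_1=x_2,\quad\dot x_2=u+a(x_1,x_2),\quad\dot x'=-x',\\
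|u|\leq1,\quad h=\min\{1-|x_1|,\,3-|x_2|,\,1-|x'|\}.
\end{gathered}
\end{equation}
Here $f$ is cut off outside $\mathcal X$, and $\cC$ is a small neighborhood of the origin.

\begin{corollary}\label{c:example}
Consider (\ref{eq:example}) at any $d=(0,a,0)\in\cD$ with $|a|\leq1/2$ and $\|d\|_s<B$, and fix $\delta$. Up to logarithmic factors, the answer to Problem 1 is $\epsilon^{-2-(n-2)/s}$ if $\cF=0$. It is $\epsilon^{-2-(n-1)/s}$ if $\cF(y)=y_1$, or if $\cF=0$ and the learner must be pointwise.
\end{corollary}

The true dynamics, safety set and safe ROA are the same in all three cases. Only what must be certified, or the way of certifying it, differs.

\section{Summary and Conclusion}\label{sec:end}

A safe region of attraction can be learned with polynomially fewer measurements than the dynamics that define it. One dimension is saved because only the boundary matters. A second is saved because the state integrates the drift along that boundary. The second saving is lost when the constraint depends on the drift, and it is also lost by certificates that use only pointwise confidence sets.

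The results have three limits. They count measurements at certified states, and do not address steering the plant to those states or the cost of computing the expansions. The fastest rate is proved under Assumption \ref{a:rigid}, so the rate for non-rigid maneuvers remains open. Finally, the lower bounds concern finite smoothness and do not cover analytic kernels.

\section*{APPENDIX}

\textbf{Proof of Proposition \ref{p:rigid}}

\begin{proof}
We begin with a standard second-order estimate. Let $(\gamma,u)$ be a trajectory on $[0,\theta]$, $\theta\leq1$, with a costate satisfying $\dot p=-\partial_xF_d(\gamma,u)^\top p$ and $|p|\leq1$. Suppose that for some $q\in\{1,2\}$ and $\mu\in(0,1]$,
\begin{equation}\label{eq:pmp}
p^\top g(\gamma)(u-\bar u)\geq\mu|u-\bar u|^q\quad\text{for all }\bar u\in\cU.
\end{equation}
Let $(\gamma',u')$ be a trajectory such that $\Delta=\gamma'-\gamma$ has norm at most $\eta\leq1$ at both ends. Put $D=\int|u'-u|$. Gronwall's inequality gives $\|\Delta\|_\infty\leq C(\eta+D)$. Also
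\[
\tfrac{d}{dt}\,p^\top\Delta=p^\top g(\gamma)(u'-u)+O\big(|\Delta|^2+|\Delta||u'-u|\big).
\]
Integrating gives $\mu\int|u'-u|^q\leq C\eta+CD^2$. By Cauchy--Schwarz and the boundedness of $\cU$, we have $D^2\leq C\theta\int|u'-u|^q$.

If $\theta\leq c\mu$ with $c$ small, it follows that $\int|u'-u|^q\leq C\eta/\mu$. The arc is then $(\eta,C\eta/\mu)$-rigid if $q=1$, and $(\eta,C\sqrt\eta)$-rigid if $q=2$.

(a) Let the input be a vertex $u$. Since $g$ has full column rank, there is $p(0)$ of norm at most $1/2$ with $g^\top p(0)$ in the interior of the normal cone of $\cU$ at $u$. By compactness this can be done uniformly, so that (\ref{eq:pmp}) holds with $q=1$ and a fixed $\mu$ for a fixed positive time. Cut the escape arc at its switchings and at the multiples of a small constant time. The claim follows because $\alpha\leq1$.

(b) Here $p^\top g(u-\bar u)\geq\frac12|g^\top p||u-\bar u|^2$. Cut the times at distance at least $\sqrt\eta$ from $Z$ into $O(\ln(1/\eta))$ intervals, each no longer than a small multiple of $\min\{1,\operatorname{dist}(\cdot,Z)\}$. The estimate with $q=2$ applies to each. The boundedly many remaining intervals have length $O(\sqrt\eta)$. They are $(\eta,C\sqrt\eta)$-rigid because speeds are bounded. Finally, $\alpha\leq1/2$ when $s\geq7/2$.
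\end{proof}

\textbf{Proof of Lemma \ref{l:sound}}

\begin{proof}
(a) The first claim is the first inequality in (\ref{eq:valid}). For the second, the same inequality and the definition of a plan give
\[
|x(t)-\zeta(t)|\leq3w+L\int_0^t|x-\zeta|.
\]
Now apply Gronwall's inequality.

(b) If the plan satisfies (\ref{eq:rule}), then along the true trajectory $H_d>2LEw-w-LEw>0$. Its final state lies in the set as it was before the round in question. The pairs (expansion, round) are well ordered lexicographically. So the state reaches $\cC$ after finitely many plans.
\end{proof}

\textbf{Proof of Lemma \ref{l:complete}}

\begin{proof}
Let $x$ be a deepest point of the compact set $\cR^r\setminus\cS$, and let $y$ be the end of $\gamma_x$. With $w=c_0r$ we have $Ew\leq r/(4\Lambda)$. So $\ball(y,Ew)$ either lies in $\cC$ or consists of points deeper than $x$. In both cases it lies in $\cS$.

Suppose that a final segment of $\gamma_x$ belongs to $\Gamma$. It is a plan by Lemma \ref{l:sound}(a), and along it
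\[
H_{\hat d}\geq r/\Lambda-w=4LEw-w>2LEw.
\]
Thus it satisfies (\ref{eq:rule}). Since a further round adds nothing, its initial point lies in $\cS$.
\end{proof}

\textbf{Proof of Lemma \ref{l:geom}}

\begin{proof}
(a) A point of $\partial\cS$ lies in the closure of $\cR$ and has depth less than $r$. A point of $\partial\cR$ lies outside $\cS$ and is within $\Lambda r$ of $\cR^r\subset\cS$.

(b) It suffices to show that any node within $2b$ of $\partial\cR$ is active. By (a), it is within $3b$ of $\partial\cS$. It is also within $3b$ of a point of $\cR^{b/\Lambda}$. The ball of radius $b/(2\Lambda)$ about that point lies in $\cR^r\subset\cS$.

(c) This follows from (a) and the covering bound in Assumption \ref{a:reg}(i).
\end{proof}

\textbf{Proof of Theorem \ref{t:dep}}

\begin{proof}
\emph{Safety.} Let $d\in\cD$. Each average uses fresh noise at a point chosen beforehand. Given the past, its error is therefore $\mathcal N(0,\sigma^2I/m_j)$.

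In stage $0$ the number of cubes is a constant. With probability at least $1-r_0\delta$, all these errors are at most $w_0/(2LT)$. As $d$ is $L$-Lipschitz, (\ref{eq:pointwise}) then holds on all sampled cubes.

In stage $j\geq1$, if all earlier models are valid, then $\cS\subset\mathcal X$ and so $|\cZ|\leq Cb_j^{-n}$. The Gaussian tail bound, a union bound, (\ref{eq:noise}) and (\ref{eq:bias}) give (\ref{eq:pointwise}) with probability at least $1-r_j\delta$.

Thus all models satisfy (\ref{eq:pointwise}) with probability at least $1-2r_0\delta\geq1-\delta/2$. All measurements are taken in the current set $\cS$, so Lemma \ref{l:sound}(b) gives safety.

\emph{Completeness.} On the same event, and under Assumption \ref{a:reg}, we show that $\cR^{r_j}\subset\cS$ after stage $j$. Suppose that this first fails at stage $j$, and take $x$ from Lemma \ref{l:complete}.

If $j=0$, consider the segment of $\gamma_x$ that starts at its last point outside $\cS$. It lies in the closure of $\cS$, which the sampled cubes cover. So it belongs to $\Gamma$, a contradiction.

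If $j\geq1$, then $\dep(x)<r_{j-1}=2r_j$. Hence $\gamma_x$ stays within $4r_j\leq b_j$ of $\partial\cR$. Since $r_{j-1}\leq b_j/(2\Lambda)$, Lemma \ref{l:geom}(b) gives $\gamma_x\in\Gamma$, again a contradiction.

\emph{Cost.} By Lemma \ref{l:geom}(c), stage $j$ uses at most $Cb_j^{1-n}m_j$ measurements. These bounds grow geometrically, and the last stage has $r_j>\epsilon/2$. Summing gives the stated bound, so the learner does not halt early on this event.
\end{proof}

\textbf{Proof of Lemma \ref{l:average}}

\begin{proof}
Given the pilot data, the library and the design are fixed. Take $\chi\in\mathcal L$ and a time $t$ in its domain, and put $a_z=\int_0^t\varphi_z(\chi)$. Then $a_z\leq t_z$ and $\sum_za_z\leq T$. Each coordinate of $\int_0^t\xi(\chi)$ is a centered Gaussian. By (\ref{eq:alloc}), its variance is at most
\[
C\sum_{z\in\cZ}\frac{a_z^2}{M_z}\leq\frac{C\epsilon^2}{Ak^2\ell}\sum_{z\in\cZ}a_z\leq\frac{C\epsilon^2}{Ak^2\ell}.
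\]
Since $t_z\geq b$, each coordinate of $\bar\omega_{z,i}$ has variance at most $C\epsilon^2/(Ak^2\ell b)$.

The numbers of library curves, of nodes, and of multiples of $b$ in $[0,T]$ are polynomial in $1/\epsilon$. Use a union bound and (\ref{eq:noise}). With probability at least $1-\delta/2$, and with $\kappa=C/\sqrt A$,
\[
\Big|\int_0^t\xi(\chi)\Big|\leq\frac{\kappa\epsilon}{k},\quad
\|\xi\|_\infty\leq\frac{\kappa\epsilon}{k\sqrt b},\quad
\Lip(\xi)\leq\frac{\kappa\epsilon}{kb^{3/2}},
\]
where the first bound holds for all $\chi\in\mathcal L$ and all multiples $t$ of $b$ in the domain of $\chi$.

Now let $\zeta\in\Gamma$ and let $t$ be arbitrary. The restriction of $\zeta$ to $[0,t]$ consists of at most $k$ pieces, each following a library curve. Remove from each piece a final interval of length at most $b+r\leq2b$, so that the remaining duration is a multiple of $b$ in the domain of its library curve. On the remaining part, replace $\zeta$ by that curve. This gives
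\[
\Big|\int_0^t\xi(\zeta)\Big|\leq\kappa\epsilon+2kb\|\xi\|_\infty+T\rho\Lip(\xi)\leq C\kappa\epsilon,
\]
because $\rho\leq Cb^{3/2}$. For large $A$ this is at most $w/2$.

By (\ref{eq:bias}) with $\epsilon$ in place of $r$, the bias contributes at most $w/2$ as well. This proves the first condition in (\ref{eq:valid}). The second is void.
\end{proof}

\textbf{Proof of Lemma \ref{l:library}}

\begin{proof}
The proof of Theorem \ref{t:dep} shows that $\cR^r\subset\tilde\cS\subset\cR$. It also shows that the pilot's domain, on which $|\tilde d-d|\leq c_0r$, contains all points within $\tilde b$ of $\partial\cR$. By (\ref{eq:scales}), Lemma \ref{l:geom} applies to $\tilde\cS$ and $b$, and all active nodes lie in that domain. So $|\tilde v-v|\leq b$ at these nodes, and
\begin{equation}\label{eq:tz}
\frac{\Lambda b}{b+v(z)}\leq t_z\leq\frac{4\Lambda b}{b+v(z)}.
\end{equation}

\emph{Escape arcs.} Let $x\in\cR\setminus\tilde\cS$. Then $\dep(x)<r\leq\eta$, and $\gamma_x$ stays within $2r$ of $\partial\cR$. It therefore lies in $\Omega$, in the pilot's domain, and within $(\Lambda+2)r$ of $\partial\tilde\cS$.

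Cut $\gamma_x$ into at most $k$ rigid pieces, and let $\gamma$ be one of them, of duration $\theta$. By Lemma \ref{l:sound}(a), Assumption \ref{a:rigid}(i) and (\ref{eq:tz}), it is a candidate. Let $(\chi,u')$, of duration $\theta'$, be the library member from its cell. Its endpoints and duration are within $r$ of those of $\gamma$.

Let $\gamma'$ be the true trajectory from $\chi(0)$ with input $u'$, continued with any input after time $\theta'$. By Lemma \ref{l:sound}(a), $|\gamma'-\chi|\leq Ec_0r\leq r$ on $[0,\theta']$. Between times $\theta$ and $\theta'$, it moves by at most $Lr$. Hence, on $[0,\theta]$, its distance to $\partial\cR$ is at most
\[
Lr+r+(\Lambda+2)r+r\leq\eta.
\]
At times $0$ and $\theta$ we have $|\gamma'-\gamma|\leq(L+2)r\leq\eta$. Rigidity now gives $\|\gamma'-\gamma\|_\infty\leq\Lambda\eta^\alpha$. So $|\gamma-\chi|\leq\Lambda\eta^\alpha+r\leq\rho$ on their common domain. Thus $\gamma$ follows $\chi$, and $\gamma_x\in\Gamma$.

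\emph{The sum.} Let $\lambda\geq b$. Since $v$ is $L$-Lipschitz, an active node with $b+v(z)\leq\lambda$ is within $4b$ of a point of $\partial\cR$ at which $v\leq\min\{1,5L\lambda\}$. By Assumption \ref{a:rigid}(i), there are at most $C\lambda b^{1-n}$ such nodes. By (\ref{eq:tz}), those with $b+v(z)\in(\lambda/2,\lambda]$ contribute at most $Cb^{2-n}$ to $\sum_zt_z$. Summing over $O(\ln(1/\epsilon))$ dyadic values of $\lambda$ completes the proof.
\end{proof}

\textbf{Proof of Theorem \ref{t:known}}

\begin{proof}
Combine the proof of Theorem \ref{t:dep} with Lemma \ref{l:average}. With probability at least $1-\delta$, the models up to the pilot satisfy (\ref{eq:pointwise}) and the final model is valid. On this event Lemma \ref{l:sound}(b) gives safety. Under Assumptions \ref{a:reg} and \ref{a:rigid}, Lemmas \ref{l:complete} and \ref{l:library} give $\cR^\epsilon\subset\cS$.

Since $\eta^{-2}=b\epsilon^{-2}$ and $\eta\geq\epsilon$, the pilot costs at most
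\[
C\eta^{-2-(n-1)/s}\ell\leq Cb\,\epsilon^{-2-(n-1)/s}\ell\leq C\epsilon^{-2-(n-2)/s}\ell.
\]
By (\ref{eq:alloc}) and Lemma \ref{l:library}, the final batch costs at most
\[
C\sum_{z\in\cZ}M_z\leq Ck^2\ell\,\epsilon^{-2}b^{2-n}\ln(1/\epsilon).
\]
Substituting $b=c_1\epsilon^{1/s}$ and $k\leq\Lambda\ln(1/\epsilon)$ gives the claim.
\end{proof}

\textbf{Proof of Theorem \ref{t:lower}}

\begin{proof}
We may assume $\mathbb E_dN<\infty$. Let $\mathbb P_d$ be the law of the learner's data and output. As in \cite{kaufmann}, the chain rule for relative entropy gives
\begin{equation}\label{eq:kl}
\KL(\mathbb P_d,\mathbb P_{d+e})=\frac1{2\sigma^2}\,\mathbb E_d\sum_{i\leq N}|e(x^{(i)})|^2.
\end{equation}
For any two laws $P,P'$ and any event $\mathcal A$, the Bretagnolle--Huber and Pinsker inequalities \cite[Ch. 2]{tsybakov} state that
\begin{align}
P(\mathcal A^c)+P'(\mathcal A)&\geq\tfrac12\exp(-\KL(P,P')),\label{eq:bh}\\
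|P(\mathcal A)-P'(\mathcal A)|&\leq\sqrt{\KL(P,P')/2}.\label{eq:pinsker}
\end{align}

\emph{Step 1: bumps.} Normalize $\beta$ so that $\nu=\nabla\beta(z_0)$ is a unit vector. Shrink $O$ so that it misses $\cC$ and $|\nabla\beta-\nu|\leq1/4$ on it. Put $\Sigma=\partial\cR\cap O$. For $z\in\Sigma$ near $z_0$ and small $\epsilon$, the point $z+2\epsilon\nu$ lies in $\cR^\epsilon$.

Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that equals one on $\ball(0,2)$ and is supported in $\ball(0,3)$. Let $b=K'\epsilon^{1/s}$. A \emph{bump} at $z$ in a unit direction $\nu'$ is the function
\[
x\mapsto-K\epsilon\,\psi\big((x-z)/b\big)\,\nu'.
\]
We choose first $K$ large, then $K'$ large, then $\epsilon_0$ small.

Any sum of bumps with $8b$-separated centers has H\"older norm at most $CK\epsilon b^{-s}=CK/(K')^s$. For a single bump, the Sobolev norm of order $s+n/2$ obeys the same bound. So $d$ plus such a sum belongs to $\cD$, provided the supports lie in $O$.

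Suppose that $e_1,\dots,e_J$ are such sums with disjoint supports, and that there are points $\bar x_j\in\cR^\epsilon\setminus\cR_{d+e_j}$. The event $\bar x_j\in\cS$ has probability at least $1-\delta$ under $d$ and at most $\delta$ under $d+e_j$. By (\ref{eq:kl}) and (\ref{eq:bh}), the expected number of measurements in the support of $e_j$ is at least $2\sigma^2(K\epsilon)^{-2}\ln(1/(4\delta))$. Hence
\begin{equation}\label{eq:count}
\mathbb E_dN\geq cJ\epsilon^{-2}\ln(1/\delta).
\end{equation}

\emph{Step 2: proof of (a).} Take $J\geq cb^{1-n}$ points $z_j\in\Sigma$ near $z_0$ that are $8b$-separated, and let $\bar x_j=z_j+2\epsilon\nu$. Let $e_j$ be the bump at $z_j$ in the direction of $\nabla\cF(d(z_0))$. Then
\[
H_{d+e_j}(\bar x_j)\leq2L\epsilon-\tfrac12|\nabla\cF(d(z_0))|K\epsilon<0
\]
for large $K$. So $\bar x_j\notin\cR_{d+e_j}$, and (\ref{eq:count}) gives (a).

\emph{Step 3: orbits on the barrier.} Now let $z_0$ be a barrier point, and shrink $O$ so that $H_d>0$ on it. In Steps 3 and 4, constants do not depend on $K$ or $K'$. Put $F^*(x)=F_d(x,u^*(x))$ and $G=\nabla\beta^\top F^*$. By (\ref{eq:growth}), $G$ is the largest possible value of $\dot\beta$.

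We claim that $G=0$ on $\Sigma$. If $G(z)>0$, a safe trajectory from $z$ enters $\cR$, so $z\in\cR$, which is false. If $G(z)<0$, every trajectory from a point of $\cR$ close enough to $z$ leaves $\cR$ while still in $O$. This is impossible, since a safe trajectory to $\cC$ stays in $\cR$.

As $G$ is Lipschitz, we get $|G|\leq C|\beta|$ after shrinking $O$. In particular, the flow $\phi_t$ of $F^*$ preserves $\Sigma$.

The nonzero vector $F^*(z_0)$ is tangent to $\Sigma$. So the points $y\in\Sigma$ near $z_0$ with $y-z_0\perp F^*(z_0)$ form a $C^1$ manifold of dimension $n-2$. If this manifold and $\tau_0>0$ are taken small enough, then for $t,t'\in[0,\tau_0]$,
\[
|\phi_t(y)-\phi_{t'}(y')|\geq c\,(|y-y'|+|t-t'|).
\]
Indeed, the difference equals $y-y'+(t-t')F^*(z_0)$ up to an arbitrarily small multiple of $|y-y'|+|t-t'|$. We also take them so small that every curve of speed at most $L$ starting near the manifold stays in a fixed compact subset of $O$ up to time $\tau_0$.

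We can thus choose $J\geq cb^{2-n}$ orbits $\zeta_j(t)=\phi_t(y_j)$ and $Q\geq c/b$ times $\tau_i\in(0,\tau_0/2]$ such that all points $\zeta_j(\tau_i)$ are $8b$-separated. Let $e_{j,i}$ be the bump at $\zeta_j(\tau_i)$ in the direction $\nu$, and let $\bar x_j=y_j+2\epsilon\nu$.

\emph{Step 4: half of the bumps on an orbit destroy safety.} Let $d'$ be $d$ plus at least $Q/2$ of the bumps $e_{j,1},\dots,e_{j,Q}$. We show that $\bar x_j\notin\cR_{d'}$.

Write $d'-d=-K\epsilon\Psi\nu$, where $0\leq\Psi\leq1$. By (\ref{eq:growth}), every trajectory of $d'$ satisfies, while in $O$,
\begin{equation}\label{eq:beta}
\dot\beta\leq C|\beta|-\mu|u-u^*(x)|^2-\tfrac12K\epsilon\Psi(x).
\end{equation}

Suppose that a safe trajectory $x(\cdot)$ of $d'$ leads from $\bar x_j$ to $\cC$. We first check that it stays in $\cR_d$. Otherwise, consider the last time at which it is outside $\cR_d$. If it is then in $O$, inequality (\ref{eq:beta}) prevents $\beta$ from becoming positive just afterwards. If it is not in $O$, then $d'=d$ nearby. A safe trajectory of $d$ then leads from this point into $\cR_d$, so the point lies in $\cR_d$. Both cases are contradictory.

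Consequently $x(t)\in O$ and $\beta(x(t))>0$ on $[0,\tau_0]$. Since $\beta(\bar x_j)\leq3\epsilon$, Gronwall's inequality gives $\beta\leq C\epsilon$ on this interval. Integrating (\ref{eq:beta}) yields
\begin{equation}\label{eq:budget}
\mu\int_0^{\tau_0}|u-u^*(x)|^2+\frac{K\epsilon}2\int_0^{\tau_0}\Psi(x)\leq C\epsilon.
\end{equation}

We have $\dot x=F^*(x)+g(x)(u-u^*(x))-K\epsilon\Psi(x)\nu$. The bound on the first term of (\ref{eq:budget}) and Gronwall's inequality therefore give
\[
|x(t)-\zeta_j(t)|\leq C(\sqrt\epsilon+K\epsilon)\leq b\quad\text{on }[0,\tau_0].
\]
The last inequality holds because $s\geq2$, $K'$ is large and $\epsilon$ is small.

Thus $x(t)\in\ball(\zeta_j(\tau_i),2b)$ for $t\in[\tau_i,\tau_i+b/L]$. It follows that $\int_0^{\tau_0}\Psi(x)\geq Qb/(2L)\geq c$. For large $K$ this contradicts (\ref{eq:budget}).

\emph{Step 5: proof of (b).} By Step 4, we may apply (\ref{eq:count}) with $e_j=\sum_ie_{j,i}$ and $J\geq cb^{2-n}$.

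\emph{Step 6: proof of (c).} Suppose that
\[
\mathbb E_dN\leq JQ\sigma^2/(25K^2\epsilon^2).
\]
By (\ref{eq:kl}), there is $j$ such that the average over $i$ of $\KL(\mathbb P_d,\mathbb P_{d+e_{j,i}})$ is at most $1/50$. Apply coverage under each $d+e_{j,i}$, then (\ref{eq:pinsker}) and Jensen's inequality. Under $\mathbb P_d$, the expected fraction of indices $i$ for which $d+e_{j,i}$ is not covered is at most $\delta+1/10\leq1/5$.

By Markov's inequality, at least half of these drifts are covered with probability at least $3/5$. With probability at least $3/5-2\delta>0$, we have in addition that $d$ is covered and that $\bar x_j\in\cS$.

On this event, let $d'$ be $d$ plus all those $e_{j,i}$ for which $d+e_{j,i}$ is covered. Near every point, $d'$ coincides with $d$ or with one covered drift $d+e_{j,i}$. So $d'$ is covered, and $\bar x_j\in\cS\subset\cR_{d'}$. This contradicts Step 4. Since $JQ\geq cb^{1-n}$, part (c) follows.
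\end{proof}

\textbf{Proof of Corollary \ref{c:example}}

\begin{proof}
We check the hypotheses of Theorems \ref{t:dep}--\ref{t:lower}. For both choices of $\cF$ we have $H_d=h$. First let $n=2$.

\emph{The region.} Define the braking curves $X_\pm(x_2)$ by $X_\pm=\pm1$ for $\pm x_2\leq0$, and by
\[
\frac{dX_\pm}{dx_2}=\frac{x_2}{a(X_\pm,x_2)\mp1}\quad\text{for }\pm x_2\geq0.
\]
Put $\beta_+=X_+(x_2)-x_1$, $\beta_-=x_1-X_-(x_2)$ and $\mathcal P=\{\beta_+>0,\ \beta_->0\}$. Since $|a|\leq1/2$, we have $|x_2|<\sqrt6$ on $\mathcal P$. Its boundary consists of two $C^1$ graphs over the $x_2$-axis that meet transversally.

In $\mathcal K_d\cap\{x_2\geq0\}$,
\begin{equation}\label{eq:brake}
\dot\beta_+=\frac{dX_+}{dx_2}\,(u+1)+O(|\beta_+|),\qquad\frac{dX_+}{dx_2}\leq0.
\end{equation}
A safe state with $\beta_+\leq0$ has $x_2>0$. By (\ref{eq:brake}) it keeps $\beta_+\leq0$, so it cannot safely come to rest or approach the origin. The same holds for $\beta_-$. Hence $\cR\subset\mathcal P$.

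\emph{Escape arcs.} From $x\in\mathcal P$, brake fully until $x_2=0$. By (\ref{eq:brake}) and its mirror image, one of $\beta_\pm$ changes by a bounded factor, while the other increases. Then accelerate fully towards the origin, and brake fully so as to stop there. During this last move, $|x_1|$ decreases and $|x_2|\leq\sqrt3$.

Along the whole trajectory, $h\geq c\min\{\beta_+(x),\beta_-(x)\}$. Thus $\cR=\mathcal P$, and $h\geq c\dep(x)$ along the trajectory. Stopping it if the depth doubles gives Assumption \ref{a:reg}.

The trajectory has at most three bang arcs, with $|\dot x_2|\geq1/2$ on each. So it spends time at most $12b$ in any ball of radius $b$. Also $v(x)\geq\min\{1,|x_2|\}$. These facts give Assumption \ref{a:rigid}(i), and Proposition \ref{p:rigid}(a) gives part (ii).

\emph{Higher dimensions.} For $n>2$, we have $\cR=\mathcal P\times\{|x'|<1\}$. Use the same inputs, and then hold $u=-a(0,0)$ until $|x'|$ falls below a fixed small constant. While holding, $|x'|$ decreases at a rate bounded below. For an escape arc from depth at most $\eta$, this phase therefore lasts $O(\eta)$ and is $(\eta,C\eta)$-rigid. On the face $|x'|=1$ we have $v=1$. So both assumptions still hold.

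\emph{Boundary points.} A point with $x_1=X_+(x_2)\in(-1,1)$ and $x'=0$ is a barrier point, with $\beta=\beta_+$ and $u^*=-1$. If $\cF(y)=y_1$, a point with $x_1=1$, $x'=0$ and small $x_2<0$ is a contact point. The three rates now follow from Theorems \ref{t:dep}--\ref{t:lower}.
\end{proof}

\end{document}
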